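\documentclass[11pt,fleqn]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\LS}{\mathcal L}

\begin{document}

\title{Leray-Schauder Mappings as Universal Approximators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which operators a Leray-Schauder mapping can approximate by itself, with no neural network composed with it. We show that one mapping is a universal approximator on $C([0,1]^d)$, and on $L^p([0,1]^d)$ exactly when $p\neq 2$. On infinite dimensional Hilbert spaces we characterize the operators that can be approximated. We also show that compositions of two mappings are universal on every infinite dimensional Banach space.
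\end{abstract}

\maketitle

\section{Introduction}

Many problems in scientific machine learning call for a model of a continuous nonlinear operator on a space of functions. Since the work \cite{chen}, and its implementation in \cite{DeepOnet}, such models have commonly been built in three stages: the input is encoded in finitely many numbers, a neural network is applied, and the result is decoded. Approximation results for this scheme are now known in great generality, see \cite{GF,OP,LiuShen}.

In \cite{EZ_proj}, Zappala proved a universal approximation theorem for arbitrary Banach spaces whose encoder is a Leray-Schauder mapping. This mapping sends an input to an average of finitely many centers, with weights that decrease linearly with the distance from the input. In \cite{EZ_LS}, which is our starting point, the centers are trained with the rest of the model and need not belong to the set of inputs. The article \cite{ZB} composes the same encoder with a transformer. In the proofs of all these results the Leray-Schauder mapping is close to the identity, and the operator is carried by the other stages.

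Once the centers are free, one may ask whether the other stages are needed. \emph{Which operators can a Leray-Schauder mapping approximate by itself?} We have not found this question in the literature, and there is reason to expect a poor answer. A center determines both where its weight is positive and which value it contributes there. In the language of attention, keys and values coincide, whereas universality results such as \cite{Hu} choose them separately. Indeed, in a Euclidean space the mapping is a step of the mean shift procedure \cite{Cheng,CM}. It increases a potential, so it cannot even exchange two points.

We show that the answer depends on the geometry of the norm. For the spaces used in \cite{EZ_LS} we determine exactly when one mapping is universal. This happens on $C(K,\R^M)$ if and only if $K$ has no isolated points, and on $L^p_\mu(K)$ if and only if $\mu$ has no atoms and $p\neq2$. In these cases three centers replace one key-value pair in $C(K,\R^M)$, and one ReLU neuron in $L^p_\mu(K)$. Universality extends to all spaces with the Daugavet property, and to all separable rearrangement invariant spaces on $[0,1]$ except $L^2$. It fails in every finite dimensional space, so no fixed discretization has this property.

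On an infinite dimensional Hilbert space we identify all limits of Leray-Schauder mappings by a nearest point condition. We then prove that two mappings suffice on every infinite dimensional Banach space. Therefore, on all such spaces, the neural network can be removed from the theorem of \cite{EZ_proj}, and two is the optimal number of mappings.

Several of our tools come from the isometric theory of Banach spaces. We use a lemma of \cite{KSSW} on the Daugavet property, and the theorems of Dvoretzky and Milman \cite{MS}. The idea of applying Lyapunov's theorem to sign changes of a vector and of its norming functional is taken from \cite{KR}. The oscillating function used for $L^p$ is the one with which Opial \cite{Opial} showed that these spaces fail his condition when $p\ne2$.

Section~\ref{sec:theory} contains the approximation theorems and the obstructions. Section~\ref{sec:algo} gives explicit centers for $C(K,\R^M)$ and $L^p$, and counts them. Section~\ref{sec:ex} applies the results to the heat equation and to Burgers' equation.

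\section{Theoretical Construction}\label{sec:theory}

All Banach spaces are real and nonzero, and $t_+=\max(t,0)$. The \emph{Leray-Schauder mapping} with radius $r>0$ and centers $x_1,\ldots,x_n\in X$ is
\begin{equation}\label{eqn:P}
P(x)=\frac{\sum_{i=1}^n\mu_i(x)x_i}{\sum_{i=1}^n\mu_i(x)},\qquad \mu_i(x)=(r-\|x-x_i\|)_+ .
\end{equation}
It is defined where the denominator is positive. Our point of comparison is the following result of \cite{EZ_proj}.

\begin{theorem}[Zappala]\label{thm:Z}
Every continuous map $T:X\longrightarrow Y$ between Banach spaces is, on each compact $\K\subset X$, a uniform limit of maps $f\circ P$. Here $P$ is a Leray-Schauder mapping, and $f$ is a neural network from the span of its centers to a finite dimensional subspace of $Y$.
\end{theorem}

In that result the radius is small. Since $\|P(x)-x\|<r$, we must leave the radius free if $P$ is to approximate anything but the identity. For a compact $\K\subset X$, let $\LS(\K)$ be the closure in $C(\K,X)$ of the Leray-Schauder mappings defined on $\K$. We say that \emph{one mapping is universal on $X$} if $\LS(\K)=C(\K,X)$ for every compact $\K\subset X$.

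We will use three elementary facts without further mention. First, pointwise convergence of uniformly Lipschitz functions is uniform on $\K$. Second, quotients as in \eqref{eqn:P} converge uniformly on $\K$ when their numerators and denominators do, provided the limiting denominator is positive. In particular, centers can be moved slightly so as to be distinct and to lie in a given dense set, such as the neural networks used in \cite{EZ_LS}. Third, $\LS(\K)$ contains the mappings in which the centers have \emph{masses} $\lambda_i>0$, meaning that $\mu_i$ is replaced by $\lambda_i\mu_i$. To see this, approximate the masses by rationals and repeat the centers.

A \emph{norming functional} of $u\neq0$ is a $u^*\in X^*$ with $\|u^*\|=1$ and $u^*(u)=\|u\|$. The point $u$ is \emph{smooth} if the norm is G\^ateaux differentiable at $u$, and the derivative is then its only norming functional. By Mazur's theorem, smooth points are dense in a separable Banach space \cite{Phelps}.

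\begin{lemma}\label{lem:tied}
Let $\K\subset X$ be compact. For $j=1,\ldots,m$, let $u_j^*$ be a norming functional of $u_j$, and let $\lambda_j>0$ and $b_j\in\R$.
\begin{itemize}
\item[(a)] If all $u_j$ are smooth, then $x\mapsto\sum_j\lambda_j(u_j^*(x)+b_j)_+u_j$ is in $\LS(\K)$.
\item[(b)] In any case, $x\mapsto\sum_j\lambda_ju_j^*(x)u_j$ is in $\LS(\K)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We may assume $\|u_j\|=1$. Take the center $0$ with mass $1$, and the centers $(r-b_j)u_j$ with masses $\lambda_j$. As $r\to\infty$ we have
\[
r-\|x-(r-b_j)u_j\|\longrightarrow u_j^*(x)+b_j .
\]
After division by $r$, the denominator tends to $1$ and the numerator tends to the required map.

(b) Passing to a subspace, we may assume that $X$ is separable. If all $u_j$ are smooth, apply (a) to the vectors $\pm u_j$ with $b_j=0$.

Now let $u^*$ be a norming functional of an arbitrary $u\neq0$, and let $\eta>0$. Let $W$ be the set of norming functionals of the smooth points within $\eta$ of $u$. Given $z\in X$ and a small $t>0$, choose a smooth $w$ with $\|w-u-tz\|<t^2$. From $(w^*-u^*)(w-u)\geq0$ we obtain $w^*(z)\geq u^*(z)-2t$. Hence $\sup_{w^*\in W}w^*(z)\geq u^*(z)$ for all $z$, and $u^*$ lies in the weak$^*$ closed convex hull of $W$. It follows that $u^*(x)u$ is within $O(\eta)$, uniformly on $\K$, of a convex combination of maps $w^*(x)w$ with $w$ smooth. This reduces (b) to the smooth case.
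\end{proof}

In part (a) the input weight $u^*$ of a neuron is tied to its output weight $u$. We will see that in many spaces the tie disappears under weak limits.

A space has the \emph{Daugavet property} if $\|I+A\|=1+\|A\|$ for all rank one operators $A$. Examples are $L^1[0,1]$, $L^\infty[0,1]$, and $C(K,\R^M)$ for $K$ without isolated points, see \cite{KSSW}. For a separable rearrangement invariant space $X$ on $[0,1]$ we need the following standard facts \cite{LT}. Both $X$ and $X^*$ are function spaces between $L^\infty$ and $L^1$, paired by the integral. Dyadic step functions are dense in $X$. If $\sigma$ is a \emph{sign}, i.e. a measurable function with values $\pm1$, and $\pi$ is a measure preserving bijection, then $x\mapsto\sigma\cdot(x\circ\pi)$ is a surjective isometry.

\begin{theorem}\label{thm:one}
One mapping is universal on $X$ in each of the following cases.
\begin{itemize}
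\item[(a)] $X$ has the Daugavet property.
\item[(b)] $X$ is a separable rearrangement invariant space on $[0,1]$ whose norm is not a multiple of the $L^2$ norm.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By uniform continuity, every $T\in C(\K,X)$ is a uniform limit of maps
\begin{equation}\label{eqn:G}
G(x)=\frac{\sum_{j=1}^N(\delta-\|x-y_j\|)_+v_j}{\sum_{j=1}^N(\delta-\|x-y_j\|)_+},
\end{equation}
where the open balls $B(y_j,\delta)$ cover $\K$. It suffices to take $y_j\in\K$ and $v_j=T(y_j)$. We fix such a $G$, choose $R>\max_j\|v_j-y_j\|$, and put $r=R+\delta$.

Let $\eta>0$, and let $E$ be a finite dimensional subspace containing an $\eta$-net of $\K-\K$. Let $D$ be the set of $u$ in the unit ball such that
\[
\|e+tu\|\geq(1-\eta)(\|e\|+|t|)\qquad\text{for all } e\in E,\ t\in\R .
\]
By Lemma~2.8 of \cite{KSSW} and its proof, $D$ meets every open half-space that meets the unit ball. Its closed convex hull is therefore the unit ball. For each $j$, choose a convex combination $\sum_i\lambda_{ji}u_{ji}$ of elements of $D$ within $\eta$ of $(v_j-y_j)/R$, and take the centers $y_j+Ru_{ji}$ with masses $\lambda_{ji}$. For $x\in\K$ we have
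\[
r-\|x-y_j-Ru_{ji}\|=\delta-\|x-y_j\|+O(\eta).
\]
The centers are bounded independently of $\eta$, and the total mass is $N$. So the numerator and the denominator differ by $O(\eta)$ from those of $G$, and $G\in\LS(\K)$.

(b) We first find a smooth unit vector $w$ such that $w$ and $w^*$ are linearly independent functions. Suppose that $w^*$ is a multiple of $w$ at every smooth point. Norming functionals are bounded in $L^1$, so by density every $w\neq0$ has a norming functional that is a multiple of $w$. On the space of dyadic step functions of a given level, the norm then has a radial gradient almost everywhere, and it is a multiple of the $L^2$ norm. By density the same holds on $X$, against the hypothesis.

By Lyapunov's convexity theorem, the pairs $(\int\sigma w,\int\sigma w^*)$, with $\sigma$ a sign, form a convex symmetric subset of $\R^2$. This set is not contained in a line, so it is a neighborhood of $0$. Let $v$ and $\xi$ be functions that are constant on the dyadic intervals $I$ of some level. For a small $\theta>0$ we can choose signs $\sigma_I$ with
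\[
\int\sigma_Iw=\theta\, v|_I,\qquad \int\sigma_Iw^*=\theta\,\xi|_I .
\]
Let $\pi_n$ exchange the first $n$ binary digits of $t\in[0,1)$ with the next $n$, and put
\[
u_n(t)=(\sigma_Iw)(\pi_nt),\qquad u_n^*(t)=(\sigma_Iw^*)(\pi_nt)\qquad\text{for } t\in I .
\]
The vector $u_n$ is the image of $w$ under a surjective isometry. It is therefore smooth, and its norming functional is $u_n^*$.

For $g\in L^1$ and a dyadic interval $I'$ we have $\int_{I'}g\circ\pi_n\to|I'|\int g$. This holds for dyadic step functions by independence of the digits, and in general by density. Hence $u_n^*\to\theta\xi$ in the weak$^*$ topology. Also $u_n\to\theta v$ weakly. Indeed, for bounded $w$ this follows from the same formula and $X^*\subset L^1$, and replacing $w$ by a bounded $w'$ moves every $u_n$, as well as the proposed limit, by $O(\|w-w'\|)$.

Consequently, there are convex combinations $\sum_n\lambda_nu_n$, with arbitrarily large indices, that converge to $\theta v$ in norm. Along them, for any $b\in\R$,
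\[
\sum_n\lambda_n(u_n^*(x)+\theta b)_+u_n\longrightarrow\theta^2(\xi(x)+b)_+v
\]
uniformly on $\K$, where $\xi(x)=\int\xi x$.

Let $\mathcal R\subset\LS(\K)$ be the closed convex cone generated by the maps in Lemma~\ref{lem:tied}(a). Since $v$ can be replaced by $-v$, the cone $\mathcal R$ contains the closed linear span of the maps $(\xi(x)+b)_+v$. By piecewise linear interpolation, this span contains all maps $e^{\xi(x)}v$. The functions $e^{\xi(x)}$ span a unital algebra that separates points, which is dense in $C(\K)$ by the Stone-Weierstrass theorem. Finally, sums of maps $g(x)v$ with $g\in C(\K)$ are dense in $C(\K,X)$, by \eqref{eqn:G}. Hence $\mathcal R=C(\K,X)$.
\end{proof}

The next result gives an obstruction, and shows that it is the only one for linear operators on finite dimensional compacts.

\begin{theorem}\label{thm:obstruction}
For a Banach space $X$ the following are equivalent.
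\begin{itemize}
\item[(i)] There is no linear projection $\Pi$ on $X$ with $\|\Pi\|\leq1$ and $0<\dim\ker\Pi<\infty$.
\item[(ii)] Every bounded linear operator on $X$ belongs to $\LS(\K)$, for every compact $\K$ contained in a finite dimensional subspace.
\end{itemize}
In particular, (i) is necessary for one mapping to be universal on $X$.
\end{theorem}

\begin{proof}
Suppose that such a $\Pi$ exists. Put $E=\ker\Pi$, $k=\dim E$ and $Q=I-\Pi$. Fix an inner product on $E$, with norm $|\cdot|$ and unit sphere $S$. Consider a center $y\in X$ with weight $\mu(x)=(r-\|x-y\|)_+$, and put $c=Qy$. For $e\in E$ we have
\[
\|y-c\|=\|\Pi(y-e)\|\leq\|y-e\| .
\]
By convexity, $\mu$ is nonincreasing along the rays in $E$ that start at $c$. We claim that
\begin{equation}\label{eqn:flux}
\int_S\mu(x)\big(\langle c,x\rangle+\lambda\big)\,dx\geq0
\end{equation}
for a constant $\lambda\geq2$ that depends only on $k$. When $k=1$ the integral is a sum over two points.

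The claim is clear if $|c|\leq2$. Otherwise, the field $V(x)=|c|^k|c-x|^{-k}(c-x)$ is divergence free in the unit ball. There the Lipschitz field $\mu V$ has divergence $\langle\nabla\mu,V\rangle\geq0$ almost everywhere, so $\int_S\mu(x)\langle V(x),x\rangle\,dx\geq0$. On $S$ we have
\[
\langle V(x),x\rangle=\big(1+O(1/|c|)\big)\big(\langle c,x\rangle-1\big)=\langle c,x\rangle+O(1),
\]
with constants that depend only on $k$. This proves \eqref{eqn:flux}.

Let $P$ be defined on $S$. Summing \eqref{eqn:flux} over its centers, we find $x\in S$ with $\langle QP(x),x\rangle\geq-\lambda$. Therefore $-(\lambda+1)I\notin\LS(S)$, and (ii) fails.

Conversely, suppose that (ii) fails for a compact subset of a finite dimensional subspace $E$. By Lemma~\ref{lem:tied}(b), the convex cone generated by the maps $x\mapsto u^*(x)u$ is not dense in the space of linear maps from $E$ to $X$. By the Hahn-Banach theorem and trace duality, there is a nonzero bounded linear $A:X\longrightarrow E$ with $u^*(Au)\geq0$ whenever $u^*$ is a norming functional of $u$.

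We now use the resolvent argument for dissipative operators \cite{LP}. For $t>0$ we have $\|u+tAu\|\geq u^*(u+tAu)\geq\|u\|$. Since $A$ has finite rank, $R_t=(I+tA)^{-1}$ exists and $\|R_t\|\leq1$. The operators $I-R_t=tAR_t$ vanish on $\ker A$ and take values in $E$, so they form a bounded subset of a finite dimensional space. Let $\Pi$ be a limit point of $R_t$ as $t\to\infty$. Then $\|\Pi\|\leq1$, $A\Pi=0$, and $\Pi$ is the identity on $\ker A$. So $\Pi$ is a projection onto $\ker A$, and (i) fails.
\end{proof}

\begin{corollary}\label{cor:classical}
Let $K\subset\R^d$ be compact, let $\mu$ be a nonzero finite Borel measure on $K$, and let $1\leq p<\infty$. One mapping is universal on $C(K,\R^M)$ if and only if $K$ has no isolated points. It is universal on $L^p_\mu(K)$ if and only if $\mu$ has no atoms and $p\neq2$. It is universal on no finite dimensional space.
\end{corollary}

\begin{proof}
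If $\mu$ has no atoms, $L^p_\mu(K)$ is isometric to $L^p[0,1]$. The positive statements then follow from Theorem~\ref{thm:one}. For the negative ones, apply Theorem~\ref{thm:obstruction} to the projection that erases the value at an isolated point or at an atom, to an orthogonal projection onto a hyperplane, or to $\Pi=0$.
\end{proof}

\begin{remark}
{\rm
Randrianantoanina \cite{Ran} proved that separable nonatomic rearrangement invariant spaces not isometric to $L^2$ satisfy (i). In view of Theorem~\ref{thm:obstruction}, Theorem~\ref{thm:one}(b) is a nonlinear strengthening of her result on $[0,1]$.
}
\end{remark}

We turn to Hilbert spaces, where $\LS(\K)$ can be described exactly. For a compact convex set $F$, the existence of a point as in \eqref{eqn:fan} below is Ky Fan's best approximation theorem \cite{Fan}. The limits of Leray-Schauder mappings are the operators for which his conclusion holds without convexity.

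\begin{theorem}\label{thm:hilbert}
Let $X$ be an infinite dimensional Hilbert space, let $\K\subset X$ be compact, and let $T\in C(\K,X)$. Then $T\in\LS(\K)$ if and only if every nonempty compact $F\subset\K$ contains a point $x$ with
\begin{equation}\label{eqn:fan}
\|T(x)-x\|=\min_{x'\in F}\|T(x)-x'\| .
\end{equation}
It is equivalent to require this for finite $F$.
\end{theorem}

\begin{proof}
The condition passes from finite to compact sets by taking finer and finer nets, and a convergent subsequence of the corresponding points.

Necessity follows from the ascent inequality for mean shift \cite{CM}. Given $P$, the function $h(s)=\int_s^\infty(r-\sqrt\tau)_+\,d\tau$ is convex. Hence $U(x)=\sum_ih(\|x-x_i\|^2)$ satisfies
\begin{align*}
U(x')-U(x)&\geq\sum_i\mu_i(x)\big(\|x-x_i\|^2-\|x'-x_i\|^2\big)\\
&=\Big(\sum_i\mu_i(x)\Big)\big(\|x-P(x)\|^2-\|x'-P(x)\|^2\big).
\end{align*}
A maximizer of $U$ on $F$ therefore satisfies \eqref{eqn:fan} for $P$. For finite $F$ the condition is preserved by uniform limits.

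For sufficiency, fix $\epsilon>0$. If $B$ is an open ball with center $c$, put
\[
A(B)=\{x\in\K\cap\bar B:\ \|T(x)-c\|\geq\epsilon\}.
\]
Call a finite list of open balls $B_1,\ldots,B_m$ \emph{admissible} if $A(B_j)\subset\bigcup_{i<j}B_i$ for all $j$. Concatenations of admissible lists are admissible. Let $F$ be the compact set of points of $\K$ covered by no admissible list. Then every compact subset of $\K\setminus F$ is covered by a single admissible list.

Suppose $F\neq\emptyset$, and take $x\in F$ as in \eqref{eqn:fan}. Put $c=(1-\theta)T(x)+\theta x$, with $0<\theta<1$ so small that $\|T(x)-c\|<\epsilon$. The quantity $\|x'-c\|^2-\|x-c\|^2$ is affine in $c$, so
\[
\|x'-c\|^2-\|x-c\|^2\geq\theta\|x'-x\|^2\qquad\text{for all }x'\in F .
\]
If $B$ has center $c$ and radius slightly larger than $\|x-c\|$, then $F\cap\bar B$ lies in a small neighborhood of $x$. By continuity of $T$, the compact set $A(B)$ is then disjoint from $F$. Appending $B$ to an admissible list that covers $A(B)$, we obtain an admissible list that covers $x$, a contradiction. So $\K$ is covered by an admissible list $B_j=B(c_j,\rho_j)$, $j=1,\ldots,m$.

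Fix $r>\max_j\rho_j$ and an orthonormal sequence $(e_n)$. As $n\to\infty$, the weights of the two centers $c_j\pm(r^2-\rho_j^2)^{1/2}e_n$ both converge to
\[
\psi_j(x)=\Big(r-\big(\|x-c_j\|^2+r^2-\rho_j^2\big)^{1/2}\Big)_+,
\]
which is positive exactly on $B_j$. Hence $G=\sum_j\lambda_j\psi_jc_j/\sum_j\lambda_j\psi_j$ is in $\LS(\K)$ for all $\lambda_j>0$. By admissibility and compactness, we can choose $\lambda_1,\lambda_2,\ldots$ successively so that
\[
\lambda_j\psi_j(x)\|T(x)-c_j\|\leq\frac\epsilon m\sum_{i<j}\lambda_i\psi_i(x)\qquad\text{for }x\in A(B_j).
\]
Let $x\in\K$. The indices with $x\in A(B_j)$ contribute at most $\epsilon$ in total to $\|G(x)-T(x)\|$. Every other index with $\psi_j(x)>0$ has $\|T(x)-c_j\|<\epsilon$. Thus $\|G(x)-T(x)\|\leq2\epsilon$.
\end{proof}

We now show that a second mapping removes all obstructions in infinite dimensions. The first mapping will store the input in an almost Euclidean subspace, and the second will read it from there. The subspace comes from the following standard consequence of concentration of measure.

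\begin{lemma}\label{lem:DM}
Let $X$ be a separable infinite dimensional Banach space, and let $(H,|\cdot|)$ be a finite dimensional Euclidean space. There are linear contractions $J_n:H\longrightarrow X$ and a function $N$ such that
\[
\|x+J_nh\|\longrightarrow N(x,|h|)\qquad\text{for all }x\in X,\ h\in H .
\]
Moreover, $\|(x,h)\|=N(x,|h|)$ is a norm on $X\oplus H$, and
\begin{equation}\label{eqn:N}
\max(\|x\|,t)\leq N(x,t)\leq\|x\|+t .
\end{equation}
\end{lemma}

\begin{proof}
We use two results from \cite{MS}. By Dvoretzky's theorem, for all $m$ and $n$ there is a linear $J:\R^m\longrightarrow X$ with $(1-1/n)|h|\leq\|Jh\|\leq|h|$. By Milman's theorem, given $k$ and $\eta>0$, every $1$-Lipschitz function on a Euclidean sphere of sufficiently large dimension oscillates by at most $\eta$ on the unit sphere of some $k$-dimensional subspace.

Let $(z_j)$ be dense in $X$. Apply Milman's theorem successively to the functions $\|z_j+Jh\|$, for $j\leq n$, with $m$ large. We obtain $J_n:H\longrightarrow X$, with the same bounds as $J$, such that each $\|z_j+J_nh\|$ with $j\leq n$ oscillates by at most $1/n$ on the unit sphere of $H$. Along a diagonal subsequence, $\|x+J_nh\|$ converges for all $x$ and all unit $h$, to a limit independent of $h$. Homogeneity gives $N$, with $N(x,0)=\|x\|$ and $N(0,t)=t$. The limit is a seminorm that is invariant under $h\mapsto-h$, and \eqref{eqn:N} follows from the triangle inequality.
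\end{proof}

\begin{theorem}\label{thm:two}
Let $X$ be an infinite dimensional Banach space, let $\K\subset X$ be compact, and let $T\in C(\K,X)$. Then $T$ is a uniform limit on $\K$ of compositions $P'\circ P$ of two Leray-Schauder mappings.
\end{theorem}

\begin{proof}
We may assume that $X$ is separable. Fix $0<\epsilon<1$. The pairs $(x,x')\in\K\times\K$ with $\|T(x)-T(x')\|\geq\epsilon$ form a compact set disjoint from the diagonal. Hence there are a bounded linear map $L=(\xi_1,\ldots,\xi_k):X\longrightarrow\R^k$ and a $\delta>0$ such that, on $\K$,
\[
|Lx-Lx'|<\delta\quad\text{implies}\quad\|T(x)-T(x')\|<\epsilon .
\]
After rescaling $L$ and $\delta$, we also have $\sum_l|\xi_l(x)|\leq\epsilon$ on $\K$.

Let $h_1,\ldots,h_k$ be the standard basis of $\R^k$, and let $H=\R^k\oplus\R h_0$, with $h_0$ a unit vector orthogonal to $\R^k$. Let $Y=X\oplus H$ carry the norm of Lemma~\ref{lem:DM}. We construct $P'$ and $P$ in $Y$, and transfer them to $X$ at the end.

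Choose $y_1,\ldots,y_m\in\K$ such that the functions $\psi_j(x)=(\delta^2-|Lx-Ly_j|^2)_+$ have no common zero on $\K$, and put $v_j=T(y_j)$. Then
\begin{equation}\label{eqn:G2}
\Big\|T(x)-\frac{\sum_j\psi_j(x)(v_j,Ly_j)}{\sum_j\psi_j(x)}\Big\|<2\epsilon\qquad\text{for }x\in\K .
\end{equation}

\emph{The second mapping.} The function $g_j(t)=N(v_j,t)-t$ is convex and bounded on $[0,\infty)$. So it has a limit at infinity, and its slopes tend to $0$. For large $r$, choose $\rho_j=r+O(1)$ with
\[
N\big(v_j,(\rho_j^2+\delta^2)^{1/2}\big)=r .
\]
Let $P'$ have radius $r$ and the $2m$ centers $(v_j,Ly_j\pm\rho_jh_0)$. On $X\oplus\R^k$ the two centers with index $j$ have the same weight $\mu_j$, so there
\[
P'=\frac{\sum_j\mu_j\cdot(v_j,Ly_j)}{\sum_j\mu_j}.
\]
Consider the convex symmetric set $C_r=\{c\in X: N(c,1)\leq1+r^{-2}\}$. We claim that
\begin{equation}\label{eqn:read}
\sup_{x\in\K,\ c\in C_r}\big|2r\mu_j(c,Lx)-\psi_j(x)\big|\longrightarrow0\qquad\text{as }r\to\infty .
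\end{equation}

The distance from $(c,Lx)$ to either center with index $j$ is $N(v_j-c,t)$, where $t=(\rho_j^2+|Lx-Ly_j|^2)^{1/2}$. Since the slopes of $N(v_j,\cdot)$ tend to $1$, we have
\[
r-N(v_j,t)=\frac{\delta^2-|Lx-Ly_j|^2}{2r}+o(1/r).
\]
Next, convexity and the triangle inequality give
\begin{align*}
N(v_j\pm c,t)-N(v_j,t)&\leq\frac2t\Big[N\big(v_j\pm\tfrac t2c,t\big)-N(v_j,t)\Big]\\
&\leq\frac2t\Big[N\big(v_j,\tfrac t2\big)+\tfrac t2N(c,1)-N(v_j,t)\Big]\\
&\leq\frac2t\big[g_j(t/2)-g_j(t)\big]+r^{-2}=o(1/r).
\end{align*}
By convexity the two left hand sides have a nonnegative sum, so both are $o(1/r)$ in absolute value. All estimates are uniform in $x$ and $c$, and \eqref{eqn:read} follows.

By \eqref{eqn:G2} and \eqref{eqn:read}, we can fix $r\geq1$ such that the denominator of $P'$ has a positive lower bound on $C_r\times L(\K)$, and
\[
\|P'(c,Lx)-T(x)\|<3\epsilon\qquad\text{for all }x\in\K,\ c\in C_r .
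\]
The weights are Lipschitz. Hence there is $\gamma>0$ such that $P'(z)$ is defined, and lies within $4\epsilon$ of $T(x)$, whenever $z$ is within $\gamma$ of $C_r\times\{Lx\}$.

\emph{The first mapping.} Put $\varphi(c)=N(c,1)$. Choose $\theta>0$ such that $1-\theta\|\xi_l\|\geq(1+r^{-2})^{-1}$ for all $l$. By \eqref{eqn:N},
\begin{equation}\label{eqn:coercive}
\varphi-\theta\xi_l\geq(1+r^{-2})^{-1}\varphi>0 .
\end{equation}
Let $\eta>0$. By Ekeland's variational principle \cite{Phelps}, there is a point $c_l$ with $\varphi(c_l)-\theta\xi_l(c_l)\leq\varphi(0)=1$ that minimizes $\varphi-\theta\xi_l+\theta\eta\|\cdot-c_l\|$. By \eqref{eqn:coercive} we have $c_l\in C_r$. By the sum rule, $\varphi$ has a subgradient $c_l^*$ at $c_l$ with $\|c_l^*-\theta\xi_l\|\leq\theta\eta$.

On $X$, the functional $c_l^*$ is dominated by the one-sided directional derivative of the norm of $Y$ at $(c_l,h_l)$. By the Hahn-Banach theorem, it extends to a norming functional of $(c_l,h_l)$. Lemma~\ref{lem:tied}(b), applied in $Y$, shows that
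\[
x\mapsto\sum_{l=1}^k\theta^{-1}c_l^*(x)\,(c_l,h_l)
\]
is a uniform limit on $\K$ of Leray-Schauder mappings of $Y$. Since $\|(c_l,h_l)\|\leq2$, its value at $x$ is within $2k\eta\|x\|$ of $(\sum_l\xi_l(x)c_l,Lx)$. This point lies in $C_r\times\{Lx\}$, because $\sum_l|\xi_l(x)|\leq1$. Taking $\eta$ small, we obtain a mapping $P$ of $Y$ with $\|P'P(x)-T(x)\|<4\epsilon$ on $\K$.

\emph{Transfer to $X$.} The maps $I_n(x,h)=x+J_nh$ are uniformly bounded, fix $X$, and satisfy $\|I_nz\|\to\|z\|$ uniformly on compact subsets of $Y$. Let $P_n$ and $P_n'$ be the mappings of $X$ obtained by applying $I_n$ to the centers of $P$ and $P'$, with the same radii. All of the following limits are uniform in $x\in\K$. The weights of $P_n$ at $x$ converge to those of $P$, so $\|P_n(x)-I_nP(x)\|\to0$. Then the weights of $P_n'$ at $P_n(x)$ converge to those of $P'$ at $P(x)$, so $\|P_n'P_n(x)-I_nP'P(x)\|\to0$. Finally,
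\[
\|I_nP'P(x)-T(x)\|=\|I_n(P'P(x)-T(x))\|\longrightarrow\|P'P(x)-T(x)\| .
\]
For large $n$, the composition $P_n'\circ P_n$ is therefore defined on $\K$ and within $5\epsilon$ of $T$.
\end{proof}

\begin{remark}
{\rm
An operator $T:X\longrightarrow Y$ as in Theorem~\ref{thm:Z} is covered by applying Theorem~\ref{thm:two} to $(x,0)\mapsto(0,T(x))$ in $X\oplus Y$, as soon as one of the two spaces is infinite dimensional. Two matters are not settled here. We do not characterize the universality of one mapping among arbitrary Banach spaces, and we make no claim about two mappings in finite dimensions.
}
\end{remark}

\section{Algorithm}\label{sec:algo}

The proof of Theorem~\ref{thm:one} gives no bound on the number of centers. For the spaces of \cite{EZ_LS} the centers can be written down, and no masses are needed. They come in triples whose members have almost the same weight on $\K$, and whose deviations from a prescribed value add up to zero.

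\begin{proposition}\label{prop:C}
Let $K\subset\R^d$ be compact without isolated points, and let $\K\subset C(K,\R^M)$ be compact. Let $G$ be a map of the form \eqref{eqn:G} defined on $\K$, and let $A>0$ bound the norms of the $y_j$, of the $v_j$, and of the elements of $\K$. Then $G$ is a uniform limit on $\K$ of Leray-Schauder mappings with $3N$ centers and radius $6A+\delta$.
\end{proposition}

\begin{proof}
Put $R=6A$. Let $\Gamma$ be a finite $\eta$-net in the product of $K$ with the unit sphere of $\R^M$. For each $\gamma=(t_\gamma,e_\gamma)\in\Gamma$ choose three points $t_{\gamma,i}\in K$ within $\eta$ of $t_\gamma$, all these points being distinct. Choose continuous $\beta_{\gamma,i}:K\longrightarrow[0,1]$, with pairwise disjoint supports, such that $\beta_{\gamma,i}(t_{\gamma,i})=1$. To each pair $(y,v)=(y_j,v_j)$ we associate the centers
\[
w_i=v+\sum_{\gamma\in\Gamma}\Big(\beta_{\gamma,i}-\frac12\sum_{l\neq i}\beta_{\gamma,l}\Big)(y-v+Re_\gamma),\qquad i=1,2,3 .
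\]
Their sum is $3v$.

Let $x\in\K$. On the support of $\beta_{\gamma,i}$, the function $w_i-x$ is pointwise a convex combination of $v-x$ and $y-x+Re_\gamma$. Outside these supports its norm is at most $2A+(2A+R)/2=R$. Hence $\|w_i-x\|_\infty\leq R+\|x-y\|_\infty$.

Conversely, choose $t\in K$ and a unit vector $e$ with $(y-x)(t)=\|x-y\|_\infty e$, and take $\gamma$ within $\eta$ of $(t,e)$. Evaluating at $t_{\gamma,i}$ and using the equicontinuity of $\K$, we get $\|w_i-x\|_\infty\geq R+\|x-y\|_\infty-o(1)$ as $\eta\to0$. So the three weights converge to $(\delta-\|x-y\|_\infty)_+$. Since the centers stay bounded, the mappings converge to $G$.
\end{proof}

In particular, if $N$ open balls of radius $\delta$ centered in $\K$ cover $\K$, then $3N$ centers approximate any $\Lambda$-Lipschitz operator within any error larger than $\Lambda\delta$. The classical construction uses $N$ centers to approximate the identity within $\delta$.

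\begin{proposition}\label{prop:Lp}
Let $X=L^p[0,1]$, with $1\leq p<\infty$ and $p\neq2$, and let $\K\subset X$ be compact. Every network
\begin{equation}\label{eqn:net}
x\mapsto v_0+\sum_{j=1}^N(\xi_j(x)+b_j)_+v_j,\qquad \xi_j\in X^*,\ b_j\in\R,\ v_j\in X,
\end{equation}
is a uniform limit on $\K$ of Leray-Schauder mappings with $3N+3$ centers.
\end{proposition}

\begin{proof}
Let $\omega$ be the $1$-periodic function with values $2c,-c,-c$ on the three thirds of $[0,1)$, where $c>0$ is chosen so that $\|\omega\|_p=1$. Then
\[
\kappa:=\int_0^1|\omega|^{p-1}\operatorname{sgn}\omega=\frac{c^{p-1}}3\,(2^{p-1}-2)\neq0 .
\]
This is the only use of the hypothesis $p\neq2$. Given a sign $\sigma$, a vector $v\in X$ and $b\in\R$, put $a=b+\kappa\int\sigma v$ and take the centers
\begin{equation}\label{eqn:triple}
w_i(t)=v(t)+(r-a)\,\sigma(t)\,\omega(nt+i/3),\qquad i=1,2,3 .
\end{equation}
Their sum is $3v$. As $n\to\infty$ with $r$ fixed, they stay bounded, and the three distances $\|w_i-x\|_p$ have the common limit
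\[
d_r(x)=\Big(\int_0^1\!\!\int_0^1\big|\sigma(t)(v-x)(t)+(r-a)\omega(s)\big|^p\,ds\,dt\Big)^{1/p}.
\]
The norm of $L^p([0,1]^2)$ is G\^ateaux differentiable at the function $\omega(s)$. This also holds for $p=1$, because $\omega$ does not vanish. Hence, as $r\to\infty$,
\[
r-d_r(x)\longrightarrow a+\kappa\int\sigma(x-v)=b+\kappa\int\sigma x .
\]

Use one triple for each $j=0,\ldots,N$, and let first $n$ and then $r$ tend to infinity. We obtain every map
\begin{equation}\label{eqn:normalized}
x\mapsto\frac{\sum_{j=0}^N(\xi_j(x)+b_j)_+v_j}{\sum_{j=0}^N(\xi_j(x)+b_j)_+}
\end{equation}
that is defined on $\K$ and has $\xi_j=\kappa\sigma_j$ for signs $\sigma_j$. Signs are weak$^*$ dense in the unit ball of $L^\infty$, so we may allow any $\xi_j$ with $\|\xi_j\|_\infty\leq|\kappa|$. The quotient is unchanged when all $(\xi_j,b_j)$ are multiplied by the same positive number, and $L^\infty$ is dense in $X^*$. So we may allow any $\xi_j\in X^*$.

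Finally, take $(\xi_0,b_0)=(0,1)$, and for $j\geq1$ replace $(\xi_j,b_j,v_j)$ by $(\theta\xi_j,\theta b_j,v_j/\theta)$. As $\theta\downarrow0$, the map \eqref{eqn:normalized} converges to \eqref{eqn:net}.
\end{proof}

Consequently, on these spaces every rate of uniform approximation on $\K$ by networks \eqref{eqn:net}, in terms of the number of neurons, also holds for a single Leray-Schauder mapping in terms of the number of centers. Algorithm~\ref{algo} lists the choices in the order in which they are made.

\begin{algorithm}[h!]
\caption{Conversion of a ReLU network on $L^p$, $p\neq2$.}
\label{algo}
\begin{algorithmic}[1]
\Require{A network \eqref{eqn:net} and a compact $\K$}
\Ensure{A radius and $3N+3$ centers}
\State{Put $(\xi_0,b_0)=(0,1)$ and choose a small $\theta>0$}
\State{For $j\geq1$, replace $(\xi_j,b_j,v_j)$ by $(\theta\xi_j,\theta b_j,v_j/\theta)$}
\State{Truncate the $\xi_j$ at a high level, and rescale all $(\xi_j,b_j)$ by one factor so that $\|\xi_j\|_\infty\leq|\kappa|$}
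\State{Choose signs $\sigma_j$ such that $\kappa\int\sigma_jx$ is close to $\xi_j(x)$ on $\K$}
\State{Choose a large radius $r$, and then a large frequency $n$}
\State{Return $r$ and the centers \eqref{eqn:triple} for each $(\sigma_j,v_j,b_j)$}
\end{algorithmic}
\end{algorithm}

\section{Examples}\label{sec:ex}

The centers above oscillate rapidly, and we make no claim about how easily training would find them. We illustrate the results with two exact examples on the circle $\mathbb T=\R/2\pi\mathbb Z$.

The solution operator $T$ of the heat equation is positive and self-adjoint on $L^2(\mathbb T)$. Given a nonempty compact $F$, let $x$ minimize $q(z)=\|z\|^2-\langle Tz,z\rangle$ on $F$. For $x'\in F$ we have
\[
\|Tx-x'\|^2-\|Tx-x\|^2=q(x')-q(x)+\langle T(x'-x),x'-x\rangle\geq0 .
\]
By Theorem~\ref{thm:hilbert}, one mapping approximates $T$ on every compact subset of $L^2(\mathbb T)$.

The situation is different for Burgers' equation $u_t+uu_s=\nu u_{ss}$, with $\nu>0$, which is one of the benchmarks in \cite{EZ_LS}. Let $\K$ consist of the initial data $x_\alpha(s)=1+\sin(s-\alpha)$, for $\alpha\in\mathbb T$. Let $w$ be the solution with initial datum $\sin s$, which is odd in $s$. By Galilean invariance, the solution operator at time $t$ is
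\[
T(x_\alpha)(s)=1+w(s-\alpha-t,t).
\]
For small $t>0$ the number $b=\int_{\mathbb T}w(s,t)\sin s\,ds$ is positive, and
\[
\|T(x_\alpha)-x_\beta\|_2^2=\text{const}-2b\cos(\alpha+t-\beta).
\]
The unique point of $\K$ nearest to $T(x_\alpha)$ is $x_{\alpha+t}\neq x_\alpha$, so \eqref{eqn:fan} fails for $F=\K$. Thus in the $L^2$ norm one mapping cannot approximate $T$ on $\K$ arbitrarily well, whatever the number of centers, while two mappings can. In the uniform norm, and in the $L^p$ norm for every $p\neq2$, one mapping suffices.

Table~\ref{tab} collects the least number of mappings whose compositions are universal.

\begin{table}[h!]
\caption{}\label{tab}
\centering
\begin{tabular}{l c}
\hline
Space & Mappings\\
\hline
Daugavet spaces, such as $C([0,1]^d,\R^M)$ & 1\\
$L^p([0,1]^d)$ with $p\neq2$ & 1\\
Separable rearrangement invariant spaces on $[0,1]$ except $L^2$ & 1\\
Infinite dimensional Hilbert spaces, $\ell^p$, $c_0$ & 2\\
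Any infinite dimensional Banach space & at most 2\\
\hline
\end{tabular}
\end{table}

\end{document}
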